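# Learning over Tree Tiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swanson's theorem states that the algorithm MT2SLIA identifies the *2-factor multi tier-based strictly 2-local* (2FMTSL) tree languages in polynomial time and data. This paper gives a short, self-contained proof. Correctness reduces to two direct inclusions, and a single count lowers the time bound from quartic to cubic. The characteristic sample has at most $3|\Sigma|^3$ trees, and its total size is bounded by a constant for each alphabet $\Sigma$. Two counterexamples, which the proof does not use, mark the limits of the theorem. In particular, the original claim that the sample has polynomially many *nodes* as the alphabet grows is false, and no other learner can achieve it.

**Keywords:** Grammatical inference · Tree languages · Tier projection · Characteristic samples · Subregular linguistics

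## 1 Introduction

Many long-distance dependencies in language become local once irrelevant symbols are ignored. The symbols that remain form a *tier*, and a learner has to discover which they are. Swanson [7] poses this problem for trees, with a separate tier for each constraint. The main theorem of that paper is that the algorithm MT2SLIA identifies the 2FMTSL languages from positive examples in polynomial time and data.

The method goes back to Jardine and Heinz [4], who introduced *2-paths* to learn one tier over strings from a sample of size bounded by a constant. McMullin, Aksënova and De Santo [5] extended it to several tiers, and Rudaitis [6] to longer factors. Swanson [8] later treated the full class of multi tier-based strictly 2-local languages with a different algorithm. I know of no proof of the theorem on MT2SLIA other than the original.

The class, the algorithm and the choice of sample below are Swanson's. So is the idea that small sets of interveners reveal a tier before larger ones can mislead the learner. The simplification is in the verification. The original passes through a closed-form description of the computed tier, which fails on general inputs and so needs a justification of its own (Example 1). The proof here needs neither that description nor an induction on the algorithm's rounds. It also obtains the running time from one count.

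"Polynomial data" can be measured in three ways, and I settle each.

- Over any fixed alphabet, counting nodes, the theorem holds.
- Over a growing alphabet, counting trees, it holds with a cubic bound.
- Over a growing alphabet, counting nodes, it is false. This is the bound asserted in Lemma 1 of [7], so I refute that lemma rather than reprove it.

Sections 2–4 give the definitions and the algorithm. Section 5 proves the theorem. Section 6 contains the counterexamples, and Sec. 7 concludes.

## 2 Preliminaries

**Trees.** Let $\Sigma$ be an alphabet of $k$ symbols. Trees are finite, ordered and labeled by $\Sigma$. The tree with root $a$ and subtrees $t_1,\dots,t_j$ is written $a[t_1,\dots,t_j]$. A word stands for a unary tree read from the root down. An extra node labeled $\rtimes\notin\Sigma$ sits above every root. A node $u$ *precedes* $w$ if neither dominates the other and $u$ lies to the left of $w$.

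**Tree tiers.** For $T\subseteq\Sigma$, the *tier nodes* are $\rtimes$ and the nodes with labels in $T$. The *tier mother* of a tier node is its nearest proper ancestor among the tier nodes. Tier daughters are ordered by precedence.

**2-factors.** A *2-factor* is an expression $x\lhd y$ or $x\prec y$ with $x,y\in\Sigma$, or an expression $\rtimes\lhd y$. There are $2k^2+k$ of them. Write $\mathrm{sym}(f)$ for the set of symbols of $\Sigma$ in $f$.

The factor $x\lhd y$ *occurs on tier $T$* if $x,y$ label a tier mother and one of its tier daughters. The factor $x\prec y$ does so if $x,y$ label consecutive tier daughters of one node. The use of $\rtimes$ and of consecutive daughters follows the discussion and worked example in [7, Secs. 3–4]. For a set $X$ of trees, $2fac(X)$ is the set of factors that occur on tier $\Sigma$ in some member of $X$.

**Grammars.** A *grammar* $G$ is a set of pairs $\langle T,f\rangle$ with $\mathrm{sym}(f)\subseteq T\subseteq\Sigma$. Its language $L(G)$ consists of the trees in which no listed factor occurs on its tier. Its size is the length of its description, including $\Sigma$.

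**Learning.** A finite $D\subseteq L$ is a *characteristic sample* for a learner if the learner returns a grammar for $L$ on every finite $I$ with $D\subseteq I\subseteq L$. Every enumeration of $L$ eventually includes $D$, so this gives identification in the limit [3]. Identification in *polynomial time and data* [1] requires two things. The learner must return a grammar consistent with its input in polynomial time, and each target must have a characteristic sample of size polynomial in that of its grammar. See [2] for a survey of such criteria.

## 3 2-Paths and 2FMTSL

If $u$ properly dominates $w$, their *interveners* are the nodes strictly between them on the branch. If $u$ precedes $w$, their interveners are the nodes that properly dominate exactly one of them, together with the nodes that follow $u$ and precede $w$.

Let $x,y$ be the labels of $u,w$, and let $f$ be $x\lhd y$ or $x\prec y$ accordingly. The set $V$ of labels of the interveners is an *intervener set* for $f$, and $\langle f,V\rangle$ is a *2-path*. Write $\mathcal V_f(X)$ for the family of intervener sets for $f$ in the trees of $X$. For $\mathrm{sym}(f)\subseteq T$,

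$$f\text{ does not occur on tier }T\text{ in }X\iff\text{every }V\in\mathcal V_f(X)\text{ meets }T.\tag{1}$$

For dominance, this is the definition of tier mother. For precedence, two tier nodes share a tier mother exactly when no tier node properly dominates just one of them. In that case, any tier node that follows the first and precedes the second lies at or below a tier sister between them. So they are consecutive exactly when there is no such node.

A *smallest set for $\sigma$* is a member of $\mathcal V_f(L)$ of least cardinality among those containing $\sigma$. The factor $f$ and the language $L$ will be clear from context.

**Definition 1 (2-Factor MTSL [7]).** *A grammar $G$ and its language $L=L(G)$ are 2FMTSL if the following hold.*

1. ***Constraint uniqueness:*** *Each $f\notin 2fac(L)$ appears in exactly one pair of $G$.*
2. ***Tier-element independence:*** *For each $\langle T,f\rangle\in G$ and $\sigma\in T\setminus\mathrm{sym}(f)$, a smallest set for $\sigma$ exists. Every such set is contained in $T\setminus\mathrm{sym}(f)$ and is disjoint from all members of $\mathcal V_f(L)$ of smaller cardinality.*

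The second condition is stated in words in [7], where a smallest set contains only "other tier elements". I take these to exclude the symbols of $f$. Proposition 1 shows that the theorem is false otherwise.

## 4 Learning Algorithm

The learner receives $\Sigma$ and a finite set $I$ of trees.

**Algorithm 1** MT2SLIA [7]

```
for each 2-factor f not in 2fac(I):
    S := sym(f)
    for each round c = 1, ..., k:
        accept every V in 𝒱_f(I) with |V| = c and V ∩ S = ∅
        then add the elements of all these sets to S
    output the pair ⟨S, f⟩
```

*Example 1.* Suppose the intervener sets for $x\lhd y$ are $\{a\}$, $\{a,b\}$ and $\{b,c,d\}$. The first is accepted, so the second is rejected and the third is accepted. Thus a set can be accepted although one of its elements occurs in a smaller set. The computed tier is therefore not in general given by the sets disjoint from all smaller ones, which is the description used in [7, Lemma 3].

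## 5 Identification in Polynomial Time and Data

Fix a 2FMTSL grammar $G$ with language $L$, and form a sample $D\subseteq L$ as follows.

- For each factor $f$ not listed in $G$, take a tree of $L$ in which $f$ occurs on tier $\Sigma$.
- For each $\langle T,f\rangle\in G$ and $\sigma\in T\setminus\mathrm{sym}(f)$, take a tree of $L$ exhibiting a smallest set $V_\sigma$ for $\sigma$.

These trees exist by the two conditions of Definition 1. Choose each with as few nodes as possible.

**Lemma 1.** *$D$ has at most $3k^3$ trees, and its total number of nodes is bounded by a constant depending only on $\Sigma$.*

*Proof.* Each of the $2k^2+k$ factors contributes at most $k$ trees. The second claim holds because there are finitely many grammars over $\Sigma$. ∎

**Lemma 2.** *On any input $I$ with $n$ nodes, MT2SLIA returns a grammar consistent with $I$ in time $O((n+k)^3)$.*

*Proof.* Preorder and postorder numbers decide dominance and precedence in constant time. Each of the $O(n^2)$ pairs of nodes therefore costs $O(n+k)$: compute its intervener set, file it by factor and cardinality, test it once, and possibly add it to $S$. Running through the factors and rounds and writing the output costs $O(k^3)$.

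If $f\notin 2fac(I)$, every $V\in\mathcal V_f(I)$ is nonempty, and it either meets $S$ when tested or is added to $S$. Consistency follows from (1). ∎

**Lemma 3.** *On any finite $I$ with $D\subseteq I\subseteq L$, MT2SLIA returns $G$.*

*Proof.* The factors listed in $G$ are absent from $L$, and all others occur in $D$. So the algorithm treats exactly the listed factors. Fix $\langle T,f\rangle\in G$, and let $S$ be the tier returned for $f$. Both $S$ and $T$ contain $\mathrm{sym}(f)$.

*$T\subseteq S$.* Let $\sigma\in T\setminus\mathrm{sym}(f)$. When $V_\sigma$ is tested, the current tier is a union of $\mathrm{sym}(f)$ and smaller intervener sets. By independence, $V_\sigma$ misses all of these, so it is accepted.

*$S\subseteq T$.* Let $V$ be accepted. By (1), it contains some $\sigma\in T$. This $\sigma$ was not on the current tier when round $|V|$ began. Hence $\sigma\notin\mathrm{sym}(f)$, and $|V|\le|V_\sigma|$ because $V_\sigma$ is accepted. So $V$ is itself a smallest set for $\sigma$, and independence gives $V\subseteq T$. ∎

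**Theorem 1.** *Over every alphabet $\Sigma$, MT2SLIA identifies every 2FMTSL tree language in polynomial time and data, and it recovers the target grammar exactly. Uniformly in $\Sigma$, it runs in time $O((n+|\Sigma|)^3)$ on inputs with $n$ nodes and has a characteristic sample of at most $3|\Sigma|^3$ trees.*

*Proof.* The sample $D$ is characteristic by Lemma 3. Lemmas 1 and 2 give the bounds and consistency. ∎

When every symbol appears in the input, as assumed in [7], the running time is $O(n^3)$.

## 6 Limits of the Theorem

The proof is now complete. This section shows that neither the reading of independence nor the measure of data can be changed to give a stronger theorem in the ways mentioned above.

Write $(f;z)$ for the pair $\langle\mathrm{sym}(f)\cup\{z\},f\rangle$, where $z\notin\mathrm{sym}(f)$. A tree satisfies $(p\lhd q;z)$ exactly when a $z$ lies between every $p$ and every $q$ below it. Indeed, a closest pair with no $z$ between has no $p$ or $q$ between either. Note also that $(f;z)$ satisfies independence whenever $\{z\}\in\mathcal V_f(L)$.

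**Proposition 1.** *If Definition 1 requires smallest sets to lie only in $T$, rather than in $T\setminus\mathrm{sym}(f)$, then MT2SLIA does not identify the resulting class in the limit.*

*Proof.* Over $\Sigma=\{x,y,s,a,b\}$, take the pairs

$$(x\lhd y;s),\quad(a\lhd y;b),\quad(x\prec b;a),\quad(x\prec s;a),\quad(x\prec y;s),$$

together with $\langle\{p,q\},p\prec q\rangle$ for all $p\ne x$ and all $q$. Let $L$ be their language. Each unlisted factor occurs in a tree of $L$ of the form $p$, $p[q]$, $b[x,x]$ or $b[x,a]$, so uniqueness holds. The trees $xsy$, $aby$, $b[x,ab]$ and $b[x,as]$ give independence for the first four pairs. The undisplayed pairs satisfy it vacuously.

Consider an $x$ preceding a $y$ in a tree of $L$, with intervener set $V$. Take the daughter of their least common ancestor that lies at or above the $y$. It has a left sister, so its label is $x$ or $a$. In the first case, $V\supseteq\{x,s\}$. In the second, $V\supseteq\{a,b\}$, and $V$ also meets $\{x,y,s\}$.

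The trees $b[x,xsy]$ and $b[x,absy]$ lie in $L$ and realize $\{x,s\}$ and $\{a,b,s\}$. Thus $\{x,s\}$ is the unique intervener set of least cardinality, and the fifth pair satisfies the weakened condition. But $\{a,b,s\}$ is the only intervener set avoiding $x$ and $y$, so the algorithm accepts it.

On any sample of $L$ containing the trees above, the algorithm therefore gives $x\prec y$ the tier $\Sigma$. It recovers the other pairs as in Lemma 3. Its output then admits $b[x,aby]\notin L$. ∎

The count in [7, Lemma 1] allots three nodes to each tree of the sample. However, a tree that witnesses one constraint must obey all the others, and this can force it to be very large. The construction below uses the familiar ruler sequence. Its last step is the standard comparison of two languages that differ only on large examples (cf. [1]).

**Proposition 2.** *For each $m\ge1$ there is a 2FMTSL grammar $G_m$ of size $O(m)$, over $24m+26$ symbols, with the following property. If a learner has characteristic samples for all 2FMTSL languages over this alphabet, then each of its characteristic samples for $L(G_m)$ contains a tree with more than $2^m$ nodes.*

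*Proof.* Put $r=24(m+1)$, $C=\{c_0,\dots,c_{r-1}\}$ and $\Sigma=C\cup\{\alpha,\omega\}$. For $0\le i\le m$, *group $i$* consists of $c_{24i},\dots,c_{24i+23}$. Take the following rules, with $c_r=c_0$:

- (R1) $(c_j\lhd c_j;\,c_{j+1})$ for $j<r-1$;
- (R2) $(c_j\lhd c_l;\,c_{24(i+1)})$ for $c_j,c_l$ in the same group $i<m$ with $|j-l|\ge2$;
- (R3) $(\alpha\lhd c_j;\,c_{j+1})$ for odd $j<r$;
- (R4) $(c_j\lhd\omega;\,c_{j+1})$ for even $j<r$.

Add $\langle\Sigma,\alpha\lhd\omega\rangle$ to obtain $G_m$, or add $\langle\{\alpha,\omega\},\alpha\lhd\omega\rangle$ to obtain $H_m$. Both have size $O(m)$. The language $L(H_m)$ consists of the trees of $L(G_m)$ with no $\alpha$ above an $\omega$.

*The languages differ.* Start with the word $c_0$. For $j=1,\dots,r-1$ in turn, insert $c_j$ after every letter, and call the final word $W$. In $W$, any two occurrences of letters with indices below $j$ enclose a $c_j$. This gives (R1) and (R2). Since $W$ begins with $c_0$, it also gives (R3) for $\alpha W\omega$. Each $c_j$ with $j<r-1$ has a later $c_{j+1}$, which gives (R4). Hence $\alpha W\omega\in L(G_m)\setminus L(H_m)$.

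*They differ only on large trees.* In a tree of $L(G_m)$, let $U$ be the word between an $\alpha$ and an $\omega$ below it. Since $\alpha$ cannot be the mother of $\omega$, the word $U$ contains a letter of $C$. By (R3) and (R4), it contains $c_{j+1}$ whenever it contains $c_j$. So it contains all of $C$.

Let $M_i$ count the occurrences in $U$ of letters of group $i$. Then $M_0\ge24$. Fix $i<m$, put $z=c_{24(i+1)}$, and let $N$ count the occurrences of $z$ in $U$.

A stretch of $U$ without $z$ has at most three occurrences from group $i$. To see this, let $c_l$ be its letter of largest index in that group. By (R2), the only other possible letter of the group is $c_{l-1}$. By (R1), $c_l$ occurs only once, and then $c_{l-1}$ occurs at most twice.

It follows that $M_i\le3(N+1)$. By (R1), the first six letters of group $i+1$ occur at least $N,N-1,\dots,N-5$ times. Therefore

$$M_{i+1}\ge6N-15\ge2M_i-21,$$

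and so $M_m\ge21+3\cdot2^m$.

*Both grammars are 2FMTSL.* Each unlisted factor occurs in a tree $p$, $p[q]$ or $\omega[p,q]$ belonging to both languages, so uniqueness holds. For each rule $(p\lhd q;z)$ in (R1)–(R4), neither $p\lhd z$ nor $z\lhd q$ is listed. Hence $pzq$ lies in both languages and gives independence for that rule.

Independence is vacuous for the last pair of $H_m$. For the last pair of $G_m$, every intervener set contains $C$, and $\alpha W\omega$ realizes $C$ itself. So independence holds there too.

*The lower bound.* Let $D$ and $D'$ be the learner's characteristic samples for $L(G_m)$ and $L(H_m)$. If $D\subseteq L(H_m)$, the learner's output on $D\cup D'$ would have to generate both languages. So $D$ contains a tree of $L(G_m)\setminus L(H_m)$, and this tree has more than $2^m$ nodes. ∎

## 7 Conclusion

MT2SLIA is correct because each chosen smallest set is accepted and each accepted set is a smallest set for a tier symbol. This yields Swanson's theorem with cubic time and a cubic number of example trees. The trees have bounded size over any fixed alphabet, but that bound is necessarily at least exponential in the size of the alphabet. It remains to find linguistically natural conditions that keep them small when the inventory of symbols is large.
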